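# The Exponent 3/2 in Security Assessment of Sparse Directed Networks: An Algorithm and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the time needed to compute the worst-case impact of stealthy, energy-bounded injection attacks on $N$ first-order nodes coupled by a weighted digraph with edge set $\mathcal E$. Existing scalable methods are known to be exact under a condition that prevents the monitors from ever raising an alarm. We remove this condition. For data that are ratios of polynomially bounded integers, we give a randomized algorithm that computes the impact to inverse-polynomial relative accuracy. Its running time is $(N+|\mathcal E|)N^{1/2+o(1)}$, times a polynomial in the numbers of attack and monitor nodes. For sparse networks with boundedly many such nodes, this is $N^{3/2+o(1)}$. Under the $k$-cycle hypothesis of fine-grained complexity, the exponent $3/2$ is optimal, even for one attack node, one monitor, and a polynomial approximation factor.

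## I. Introduction

An operator who places sensors in a network needs to know how much damage an adversary can cause without triggering them. The output-to-output gain [3] measures this damage. Nguyen, Anand, and Teixeira [1] extended it to several attack nodes with bounded energy and based a security allocation problem on it. The metric enters that problem once for every attack scenario, so its cost limits the size of the networks that can be treated.

The standard evaluation uses a semidefinite program (SDP) with an $N\times N$ storage matrix, which costs $O(N^6)$ with generic solvers [2]. Solvers tailored to the Kalman–Yakubovich–Popov (KYP) lemma [6], [7] are faster, but still rely on dense $N\times N$ linear algebra. Subspace methods for related norms [8] work well in practice, without a comparable worst-case time bound. Using the KYP lemma for positive systems [4], the authors of [1] showed that a diagonal storage matrix suffices under a robustness condition. Under the same type of condition, they later eliminated the storage matrix [2]. Otherwise, such reductions give only bounds [2], [5].

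The robustness condition implies that no admissible attack raises an alarm (Remark 1). These results therefore leave open the case in which the monitors restrict the adversary. In that case the worst attack may oscillate, and its frequencies have to be found.

This paper treats that case for arbitrary digraphs with polynomially bounded rational data (Assumption 1). Let $n_e=N+|\mathcal E|$. For bounded numbers of attack and monitor nodes, the contributions are as follows.

- The impact is computed to inverse-polynomial relative accuracy in randomized time $n_eN^{1/2+o(1)}$, and in time $n_eN^{o(1)}$ on undirected networks (Theorem 1).
- At any fixed accuracy, time $n_eN^{1/2+o(1)}$ suffices to assess all $N$ single-node attacks together (Theorem 2). The same method yields a near-optimal allocation within the sensor budget (Corollary 1).
- Under the $k$-cycle hypothesis, time $O(N^{3/2-\eta})$ does not suffice on sparse digraphs, for any $\eta>0$ (Theorem 3).

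Without monitors, the impact can be computed in nearly linear time. Thus, under the hypothesis, a single monitor raises the exponent for sparse digraphs from $1$ to exactly $3/2$.

The algorithm has two ingredients. The first evaluates the frequency response at one frequency in almost linear time. It combines repeated squaring [12], the sampling and recursion of directed Laplacian solvers [13], and unit-circle approximation [14], [15]. These ideas belong to the cited works, and we prove the complex-shifted version that we need.

The second ingredient is that about $\sqrt N$ adaptively chosen frequencies determine the entire response. This rests on a Gramian bound. Classical bounds use symmetry [9] or quantities such as the numerical range (see [10]), which for a directed Laplacian can come within an angle $\pi/N$ of the imaginary axis. We use the matrix-tree theorem instead. A precursor of the square root is the theorem of Aldous and Shepp [11] that an absorption time with $N$ transient Markov states has relative spread at least $N^{-1/2}$.

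Section II formulates the problems, Section III presents the algorithm, Section IV proves the lower bound, and Section V concludes.

**Notation.** The Euclidean and spectral norms are $\|\cdot\|$, the conjugate transpose is $K^*$, and $\operatorname{He}K=(K+K^*)/2$. The all-one vector is $\mathbf 1$, and vector inequalities are entrywise. The symbol $\tilde O$ hides powers of $\log N$. "With high probability" means with probability at least $1-1/N$.

## II. Problem Formulation

We use the model of [1] with an infinite horizon.

### A. Networked control systems under attacks

A digraph on $\mathcal V=\{1,\dots,N\}$ has weights $A_{ij}\ge0$, with $A_{ii}=0$, and self-loop gains $\theta_i>0$. Its in-degree Laplacian is $L=\operatorname{diag}(\theta+A\mathbf 1)-A$. The adversary acts on a set $\mathcal A$ of $\alpha$ nodes:

$$\dot x=-Lx+B_{\mathcal A}\zeta,\qquad x(0)=0,\tag{1}$$

where $B_{\mathcal A}$ has columns $e_a$, $a\in\mathcal A$. The defender monitors a set $\mathcal M$ of at most $\beta$ nodes, with thresholds $\delta_m>0$. The performance output is $Wx$, where $W=\operatorname{diag}(w_i)\succ0$.

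### B. Adversary and defender models

With signal norms taken in $\mathcal L_2[0,\infty)$, the worst-case disruption is

$$V(\mathcal M,\mathcal A)=\sup\big\{\|Wx\|_{\mathcal L_2}^2:\ \|x_m\|^2_{\mathcal L_2}\le\delta_m\ (m\in\mathcal M),\ \ \|\zeta_a\|^2_{\mathcal L_2}\le E\ (a\in\mathcal A)\big\}.\tag{2}$$

The terminal condition $x(\infty)=0$ of [1] holds automatically. The adversary's best value is $Q(\mathcal M\mid\alpha)=\max_{|\mathcal A|=\alpha}V(\mathcal M,\mathcal A)$. Given sensor costs $\kappa_m>0$ and distinct attack sizes $\alpha_k$ with probabilities $\phi_k$, the defender solves

$$\min_{|\mathcal M|\le\beta}\ \sum_{m\in\mathcal M}\kappa_m+\sum_k\phi_k\,Q(\mathcal M\mid\alpha_k).\tag{3}$$

**Remark 1 (Inactive monitors).** The condition of [1, Theorem 2] is $W^2\succeq V(\emptyset,\mathcal A)I/\min_{m\in\mathcal M}\delta_m$. Under it, every attack within the energy budget satisfies

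$$w_m^2\|x_m\|^2_{\mathcal L_2}\le V(\emptyset,\mathcal A)\le w_m^2\delta_m,\qquad m\in\mathcal M.$$

Hence $V(\mathcal M,\mathcal A)=V(\emptyset,\mathcal A)$. Since the impulse response is nonnegative, this value is $E\|WL^{-1}B_{\mathcal A}\mathbf 1\|^2$, which requires one linear solve. ◁

### C. Scalable assessment problem

**Assumption 1.** For a fixed constant $c$, every nonzero datum, including the accuracy $\varepsilon\in(0,1)$, is a ratio of positive integers at most $N^c$. ◁

Thus the conditioning of $L$ and the ratios $E/\delta_m$ may be arbitrary fixed powers of $N$. Hidden constants may depend on $c$. We count arithmetic operations. All tolerances below are at least $2^{-\operatorname{polylog}N}$, and rounding to $\operatorname{polylog}N$ bits can be absorbed in them.

**Problem 1 (Scalable assessment).** Compute (2) quickly on an arbitrary digraph, with no robustness condition.

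**Problem 2 (Limit of scalability).** Find the best possible exponent of $N$ on sparse digraphs.

## III. Scalable Security Assessment

We first express (2) through the frequency response, then approximate that response at all frequencies, and finally solve Problem 1.

### A. Worst-case disruption in the frequency domain

For bounded matrix functions $\mathsf P(\omega)$ and $\mathsf Y(\omega)$ with $\alpha$ columns, define

$$\begin{aligned}\operatorname{val}(\mathsf P,\mathsf Y)=\inf_{\gamma,\psi\ge0}\ &\sum_{m\in\mathcal M}\delta_m\gamma_m+E\,\mathbf 1^\top\psi\\ \text{s.t. }\ &\mathsf P^*\mathsf P\preceq\mathsf Y^*\operatorname{diag}(\gamma)\mathsf Y+\operatorname{diag}(\psi)\quad\text{for all }\omega\in\mathbb R.\end{aligned}\tag{4}$$

Let $G(\omega)=(\mathrm i\omega I+L)^{-1}B_{\mathcal A}$, and let $G_{\mathcal M}$ consist of its rows in $\mathcal M$.

**Lemma 1 (Duality).** $V(\mathcal M,\mathcal A)=\operatorname{val}(WG,G_{\mathcal M})$. ◁

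This is the lossless S-procedure for shift-invariant quadratic forms [18], followed by Parseval's identity, as in the proof of [1, Lemma 3]. The constraints of (2) hold strictly at $\zeta=0$.

Replacing $(L,E)$ by $(L/t,E/t^2)$ leaves (4) unchanged, so we assume from now on that all $\theta_i\ge1$. Diagonal dominance then shows that the absolute row sums of $(\mathrm i\omega I+L)^{-1}$ are at most one.

**Lemma 2 (Sensitivity).** Suppose that $\|\mathsf P-\mathsf P'\|,\|\mathsf Y-\mathsf Y'\|\le\xi\le1$ at all frequencies. Then

$$\operatorname{val}(\mathsf P',\mathsf Y')\le\big(1+3\xi+4\xi\alpha E/\delta_{\min}\big)\operatorname{val}(\mathsf P,\mathsf Y)+2\xi\alpha E.\tag{5}$$

Under Assumption 1, the two values differ by at most $\xi N^{O(1)}$ whenever $\|\mathsf P\|\le N^{O(1)}$. Moreover, $V(\mathcal M,\mathcal A)\ge N^{-O(1)}$. ◁

*Proof.* Let $(\gamma,\psi)$ be feasible for $(\mathsf P,\mathsf Y)$. Applying $(a+b)^2\le(1+\xi)a^2+(1+1/\xi)b^2$ twice gives

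$$\|\mathsf P'u\|^2\le(1+\xi)^2\|\operatorname{diag}(\gamma)^{1/2}\mathsf Y'u\|^2+(1+\xi)u^*\operatorname{diag}(\psi)u+(4\gamma_{\max}+2)\xi\|u\|^2.$$

Since $\gamma_{\max}\delta_{\min}$ is at most the objective, (5) follows. The second claim follows by symmetry and the bound $\operatorname{val}(\mathsf P,\mathsf Y)\le\alpha E\sup_\omega\|\mathsf P\|^2$.

For the last claim, test the constraint at $\omega=0$ with $x=L^{-1}e_a$. Since $\|x\|\ge1/\|L\|$, we obtain $w_{\min}^2\le\gamma_{\max}+\psi_a\|L\|^2$. ∎

### B. Computing the frequency response

Let $\ell=\max_iL_{ii}$. A linear system in a nonsingular M-matrix, with polynomially bounded norm and inverse norm, can be solved to any inverse-polynomial residual in nearly linear time, with high probability [16]. We use this to find $d$ with

$$\tfrac12\mathbf 1\le(L-\tfrac12I)^\top d\le\tfrac32\mathbf 1.$$

The inverse of this matrix is nonnegative, so $d>0$. The left inequality gives $d_i\ge1/(2\ell)$, and summing the right one gives $d_i\le3N$. Set

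$$D=\operatorname{diag}(d),\quad v=D^{1/2}\mathbf 1,\quad\bar L=D^{1/2}LD^{-1/2},\quad T=I-\bar L/\ell,\quad\sigma=1/(2\ell).$$

Then $T$ is entrywise nonnegative and

$$Tv\le(1-\sigma)v,\qquad T^\top v\le(1-\sigma)v.\tag{6}$$

The Schur test gives $\|T\|\le1-\sigma$. Hence $\operatorname{He}\bar L\succeq\frac12I$ and $\|\bar L\|\le2\ell$. The resolvent $R(\omega)=(\mathrm i\omega I+\bar L)^{-1}$ therefore has norm at most $2$. All these properties are invariant under transposition.

**Lemma 3 (One frequency).** Under Assumption 1, a randomized preprocessing of time $\tilde O(n_e)$ ensures the following with high probability. For every $\omega\in\mathbb R$, $y\in\mathbb C^N$, and $\xi\in(0,\frac12)$, the vector $R(\omega)y$ can be computed to error $\xi\|y\|$ in time $n_eN^{o(1)}\log(1/\xi)$. ◁

**Lemma 4 (Few poles).** Let $b$ be a real unit vector and $\xi'\in(0,1)$. There is a strictly proper rational vector function $f$ such that

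$$\|f(s)\|\le4,\qquad\|(sI+\bar L)^{-1}b-f(s)\|\le\xi'\qquad\text{for }\operatorname{Re}s\ge-\tfrac14.$$

It has a common denominator $\prod_{j\le r}(s+\mu_j)$ with $\operatorname{Re}\mu_j\ge\frac12$ and $r=O\big(\sqrt{N\ln(32\ell)\ln(32\ell/\xi')}\big)$. ◁

The proofs are in Appendices A and B. The algorithm never constructs $f$. Its existence only serves to bound the length of a bisection.

**Proposition 1 (All frequencies).** Let Assumption 1 hold, let $b$ be real with $\|b\|\le N^{O(1)}$, and let $N^{-O(1)}\le\xi\le1$. With high probability, one can compute in time $n_eN^{1/2+o(1)}$ a piecewise polynomial that is within $\xi$ of $(\mathrm i\omega I+L)^{-1}b$ for all real $\omega$. It has $\tilde O(\sqrt N)$ pieces of degree $O(\log N)$. The same holds for $L^\top$. If $L$ is symmetric, there are $O(\log N)$ pieces and the time is $n_eN^{o(1)}$. ◁

*Proof.* Rescaling changes $\xi$ by a polynomial factor, so it suffices to treat $R(\omega)b$ with $\|b\|=1$.

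*Algorithm.* Put $\Omega=2\ell+1/\xi$ and $q=\lceil\log_2(64e^{13}\Omega/\xi)\rceil$. Outside $[-\Omega,\Omega]$ we have $\|R(\omega)\|\le\xi$, and we use the zero polynomial. Starting from $[-\Omega,\Omega]$, process an interval with center $\omega_0$ and half-width $h$ as follows, writing $R_0=R(\omega_0)$.

1. Compute $R_0b,\dots,R_0^qb$ using Lemma 3.
2. If $h^q\|R_0^qb\|\le\xi/3$, accept the interval with the polynomial $\sum_{j<q}(-\mathrm i(\omega-\omega_0))^jR_0^{j+1}b$.
3. Otherwise, process both halves.

Solver errors are amplified by at most $q^2(4\Omega)^q$. A tolerance $2^{-\operatorname{polylog}N}$ therefore keeps the errors in the test and in the polynomial below $\xi/20$.

By the resolvent identity, the remainder of the exact polynomial is $(-\mathrm i(\omega-\omega_0))^qR(\omega)R_0^qb$. Its norm is at most $2h^q\|R_0^qb\|$, so the total error on an accepted interval is below $\xi$.

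An interval is certainly accepted if $h^q\|R_0^qb\|\le\xi/4$. This holds when $h\le\frac14$, so the bisection has $O(\log N)$ levels.

*Number of intervals.* Apply Lemma 4 with $\xi'=\xi(4\Omega)^{-q}/8$, which gives $r=\tilde O(\sqrt N)$. Call an interval $\mathcal I$ *quiet* if

$$\min_j|\mathrm i\omega_0+\mu_j|\ge4h\qquad\text{and}\qquad\sum_j\int_{\mathcal I}\frac{\operatorname{Re}\mu_j}{|\mathrm i\omega+\mu_j|^2}\,d\omega\le1.$$

On one level, each pole violates the first condition for at most four intervals. Each integrand has integral $\pi$ over $\mathbb R$. Hence at most $8r$ intervals per level are not quiet.

We show that quiet intervals are accepted. The function $f(s)\prod_j(s+\mu_j)/(s-\bar\mu_j)$ is analytic in $\operatorname{Re}s\le0$, vanishes at infinity, and has norm at most $4$ on the imaginary axis. By the maximum principle,

$$\|f(s)\|^2\le16\prod_j\Big(1+\frac{4|\operatorname{Re}s|\operatorname{Re}\mu_j}{|s+\mu_j|^2}\Big),\qquad\operatorname{Re}s\le0.$$

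Let $\mathcal I$ be quiet and $|s-\mathrm i\omega_0|\le2h$. For every $\omega\in\mathcal I$ we have $|\mathrm i\omega+\mu_j|\le\frac52|s+\mu_j|$, so the product is at most $e^{25}$. Thus $f$ is analytic and bounded by $4e^{13}$ on this disk.

Up to sign, $R_0^qb$ is the Taylor coefficient of order $q-1$ of $(sI+\bar L)^{-1}b$ at $\mathrm i\omega_0$. Apply Cauchy's estimate to $f$ with radius $2h$, and to the approximation error with radius $\frac14$. This gives

$$h^q\|R_0^qb\|\le8e^{13}h\,2^{-q}+(4h)^q\xi'\le\xi/4.$$

Hence $\tilde O(\sqrt N)$ intervals are processed, each with $q$ solver calls.

If $L$ is symmetric, take $d=\mathbf 1$, which satisfies (6). Then $\|R_0\|\le1/|\omega_0|$. All but two intervals per level have $|\omega_0|\ge3h$ and are accepted. ∎

### C. Solution to Problem 1

**Theorem 1 (Scalable assessment).** Under Assumption 1, a randomized algorithm computes $V(\mathcal M,\mathcal A)$ to relative error $\varepsilon$, with high probability, in time

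$$n_eN^{1/2+o(1)}\operatorname{poly}(\alpha,\beta).$$

If $L$ is symmetric, the time is $n_eN^{o(1)}\operatorname{poly}(\alpha,\beta)$. ◁

*Proof.* Apply Proposition 1 to each column of $G$, and pass to the common refinement of the partitions. This gives an approximation $\hat G$ with $\tilde O(\alpha\sqrt N)$ pieces, or $\tilde O(\alpha)$ in the symmetric case. By Lemma 2, a sufficiently small $\xi=N^{-O(1)}$ puts $\operatorname{val}(W\hat G,\hat G_{\mathcal M})$ within $\varepsilon V/2$ of $V$. Forming $\hat G^*W^2\hat G$ costs $\tilde O(\alpha^2N)$ per piece.

It remains to solve a convex program in at most $\alpha+\beta$ variables. Restrict it to a box of side $N^{O(1)}$. A large enough box contains an optimal point and a unit ball of feasible points, because every nonnegative point with $\min_a\psi_a\ge\sup_\omega\|W\hat G\|^2$ is feasible. The ellipsoid method [19] then reaches any inverse-polynomial accuracy with $\operatorname{poly}(\alpha,\beta,\log N)$ separation calls.

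On one piece, the constraint reads $\Phi(\omega)\succeq0$, where $\Phi$ is a Hermitian polynomial matrix of order $\alpha$ and degree $O(\log N)$. It holds exactly when the elementary symmetric functions of the eigenvalues of $\Phi(\omega)$ are nonnegative. These are real polynomials in $\omega$ of degree $O(\alpha\log N)$.

Real root isolation either verifies their nonnegativity or finds a rational $\omega$ where it fails. In the latter case, Gaussian elimination gives $u$ with $u^*\Phi(\omega)u<0$, which is a violated linear inequality in $(\gamma,\psi)$. The optimization thus costs $\operatorname{poly}(\alpha,\beta,\log N)$ per piece. ∎

Working with rows instead of columns lets all attack sets share one computation.

**Theorem 2 (Scalable attack policy).** Under Assumption 1, given $\mathcal M$ and $\alpha$, a randomized algorithm computes all values $V(\mathcal M,\mathcal A)$ with $|\mathcal A|\le\alpha$, and hence $Q(\mathcal M\mid\alpha)$, to relative error $\varepsilon$. It succeeds with high probability in time

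$$(n_e+N^\alpha)\,N^{1/2+o(1)}\operatorname{poly}(\alpha,\beta,1/\varepsilon).\qquad\triangleleft$$

*Proof.* The resolvent of $L$ is $N^{O(1)}$-Lipschitz in $\omega$, and its norm is at most $1/(|\omega|-\|L\|)$ for $|\omega|>\|L\|$. It is therefore within any prescribed inverse polynomial of a step function with $N^{O(1)}$ values. Let $G^\circ$ be the corresponding approximation of $G$.

For each step and each $\mathcal A$, the real and imaginary parts of the columns of $WG^\circ$ span a subspace of dimension at most $2\alpha$. There are $N^{\alpha+O(1)}$ such subspaces. A normalized random sign matrix with $O((\alpha+\log(1/p))/\varepsilon^2)$ rows preserves squared norms on one of them within $1\pm\varepsilon/4$, except with probability $p$ [20]. So a matrix $\Xi$ with $O(\alpha\varepsilon^{-2}\log N)$ rows does this for all of them.

The value (4) is monotone and homogeneous in $\mathsf P^*\mathsf P$. Together with $\|\Xi\|\le\sqrt N$ and Lemma 2, this puts $\operatorname{val}(\Xi WG,G_{\mathcal M})$ within relative error $\varepsilon/2$ of $V(\mathcal M,\mathcal A)$, for every $\mathcal M$ and $\mathcal A$.

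Apply Proposition 1 to $L^\top$, once for each row of $\Xi W$ and once for each $e_m$ with $m\in\mathcal M$. The approximation for any $\mathcal A$ is obtained by reading off its coordinates. The optimization in the proof of Theorem 1 then costs $\tilde O(\sqrt N)\operatorname{poly}(\alpha,\beta,1/\varepsilon)$ per attack set. ∎

**Corollary 1 (Security allocation).** Let Assumption 1 hold and $\alpha=\max_k\alpha_k$. With high probability, a set of at most $\beta$ monitors whose cost in (3) is within a factor $1+\varepsilon$ of optimal can be found in time $(Nn_e+N^{\alpha+\beta})N^{1/2+o(1)}\operatorname{poly}(\alpha,\beta,1/\varepsilon)$. ◁

*Proof.* In the preceding proof, process $e_m$ for all $m\in\mathcal V$. Evaluate every pair $(\mathcal M,\mathcal A)$ to relative error $\varepsilon/3$ and minimize. ∎

## IV. Limit of Scalability

We now address Problem 2, using the $k$-cycle hypothesis [17] for randomized algorithms on a word RAM.

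**Hypothesis 1.** For every $\eta>0$ there is an integer $g$ such that no algorithm decides in time $O(\nu^{2-\eta})$ whether a digraph with $\nu$ edges contains a directed cycle of length $g$. ◁

**Theorem 3 (Optimality of the exponent).** Assume Hypothesis 1. For all $\eta\in(0,\frac12)$ and $C>0$, there is a constant $c$ in Assumption 1 for which no randomized algorithm approximates $V(\mathcal M,\mathcal A)$ within a factor $N^C$ in time $O(N^{3/2-\eta})$. This holds for strongly connected digraphs with $O(N)$ edges and $|\mathcal M|=|\mathcal A|=1$. ◁

The reduction assigns about $\sqrt N$ reachability questions to distinct frequencies. The monitor excludes low frequencies, where the questions would interfere.

*Proof.* Take $g$ from Hypothesis 1 for $\eta/2$. Consider a digraph with $\nu$ edges and no isolated vertices.

*Step 1: reachability.* Following [21], color the vertices at random with $\mathbb Z_g$ and keep the edges that increase the color by one. A given $g$-cycle survives with probability at least $g^{-g}$. Split every vertex of color $0$ into a source and a sink. This gives an acyclic graph with layers $0,\dots,g$. A $g$-cycle has survived exactly when some source reaches its own sink.

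Divide the sources into $O(\sqrt\nu)$ batches of size $k=\lceil\sqrt\nu\rceil$, padding with isolated pairs. For one batch, let $\Pi_{ij}$ be $\nu^{-g}$ times the number of paths from source $j$ to sink $i$. Then $0\le\Pi_{ij}\le1$. We must decide whether some $\Pi_{jj}\ge\nu^{-g}$ or all $\Pi_{jj}=0$.

*Step 2: positive filters.* Let $n=72k$, and let $q\ge3$ be chosen below. For $1\le j\le k$, put $\rho_j=18j/\sin(2\pi/n)$. Filter $j$ has input $u$, output $y$, and states indexed by $1\le t\le q$ and $l\in\mathbb Z_n$:

$$\dot x_{t,l}=-2x_{t,l}+\rho_j(x_{t,l-1}-x_{t,l})+x_{t-1,l},$$

$$x_{0,l}=\tfrac12\big(1+\cos\tfrac{2\pi l}n\big)u,\qquad y=\tfrac1n\sum_l\big(1+\cos\tfrac{2\pi l}n\big)x_{q,l}.$$

The Fourier modes in $l$ decouple, and only the modes $0$ and $\pm1$ are excited. The transfer function is

$$\varphi_j(s)=\tfrac12(s+2)^{-q}+\tfrac18(s+\tau_j-18j\,\mathrm i)^{-q}+\tfrac18(s+\tau_j+18j\,\mathrm i)^{-q},$$

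where $\tau_j=2+18j\tan(\pi/n)\in[2,3]$.

*Step 3: the network.* Every node outside the filters obeys $\dot x_i=-2x_i+(\text{input})$. The connections are as follows.

- The attack node $a$ has input $\zeta$.
- One copy of filter $j$ leads from $a$ to source $j$.
- The edges of the acyclic graph have weight $1/\nu$.
- Sink $i$ drives a second copy of filter $i$, and a node $p$ receives the average of these $k$ outputs.
- A path of $2q+g+2$ further nodes with unit weights starts from $a$ and ends at the monitor $m$.

Apart from the $\rho_j$-edges, the incoming weights of each node sum to at most one. So the network has the form (1) with all $\theta_i\ge1$. It has $N=\Theta(\nu q)$ nodes, with $N\ge k^2$, and $O(N)$ edges. With $s=\mathrm i\omega$,

$$G_p=\frac{(s+2)^{-(g+3)}}k\sum_{i,j}\Pi_{ij}\varphi_i\varphi_j,\qquad G_m=(s+2)^{-(2q+g+3)}.$$

Set $E=1$, $w_p=18^q$, all other weights equal to $1$, and all thresholds equal to $18^{-2q}$.

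*Step 4: the gap.* By symmetry, take $\omega\ge0$. Let $j^*\in\{0,\dots,k\}$ be nearest to $\omega/18$. We always have $|\varphi_j|\le2^{-q}$. If $j^*\ne0$, then $|\varphi_j|\le9^{-q}$ for $j\ne j^*$. If $j^*=0$, then $|\varphi_j|\le\max\{|s+2|^{-q},9^{-q}\}$ for all $j$.

Suppose that all $\Pi_{jj}=0$. These bounds give $|G_p|\le k\max\{|G_m|,18^{-q}\}$. Every entry of $G$ has modulus at most one, so

$$\|WG\|^2\le k^218^{2q}|G_m|^2+k^2+N.$$

Lemma 1 yields $V\le2k^2+N\le3N$.

Suppose instead that $\Pi_{jj}\ge\nu^{-g}$. At $\omega=18j$ we have $|\varphi_j|\ge3^{-q}/16$, and every product other than $\varphi_j^2$ has modulus at most $18^{-q}$. Hence

$$w_p|G_p|\ge(20k)^{-(g+3)}\Big(\frac{2^q\nu^{-g}}{256k}-k\Big).$$

At this frequency $|G_m|^2\le\delta_m$. Every feasible point of (4) therefore has $\delta_m\gamma_m+\psi\ge w_p^2|G_p|^2$. Taking $q=\lceil C'\log_2\nu\rceil$ with a large constant $C'=C'(g,C)$ gives $V\ge N^{2C+2}$ for large $\nu$.

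*Step 5: conclusion.* Round the edge weights and self-loop gains up to multiples of a sufficiently small inverse power of $N$. Add a directed cycle through all nodes with that small weight. By the resolvent identity and (5), $V$ changes by at most one. The network is now strongly connected and satisfies Assumption 1 for some $c=c(g,C)$.

An $N^C$-approximation distinguishes the two cases. If it took time $O(N^{3/2-\eta})$, then all batches, with $O(\log\nu)$ repetitions to reduce the error probability, would take time $\tilde O(\nu^{2-\eta})$. A constant number of colorings suffices. This contradicts the choice of $g$. ∎

## V. Conclusion

For polynomially bounded rational data and boundedly many attack and monitor nodes, the worst-case impact of stealthy attacks on a sparse digraph can be approximated in randomized time $N^{3/2+o(1)}$. Under the $k$-cycle hypothesis, this exponent cannot be improved. The lower bound concerns one given attack set, and we do not claim that the enumerations in Theorem 2 and Corollary 1 are optimal. The results are asymptotic, and no numerical experiments are reported.

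## References

[1] A. T. Nguyen, S. C. Anand, and A. M. H. Teixeira, "Scalable and optimal security allocation in networks against stealthy injection attacks," arXiv:2411.15319, 2024.

[2] A. T. Nguyen, S. C. Anand, and A. M. H. Teixeira, "Katz centrality-based security allocation in positive networks," arXiv:2608.05360, 2026.

[3] A. Teixeira, H. Sandberg, and K. H. Johansson, "Strategic stealthy attacks: The output-to-output $\ell_2$-gain," *IEEE CDC*, 2015.

[4] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma for positive systems," *IEEE Trans. Autom. Control*, 2016.

[5] S. C. Anand and A. M. H. Teixeira, "Antagonistic control: Foundations, scalability and nonlinearity," arXiv:2608.22204, 2026.

[6] L. Vandenberghe, V. R. Balakrishnan, R. Wallin, A. Hansson, and T. Roh, "Interior-point algorithms for semidefinite programming problems derived from the KYP lemma," in *Positive Polynomials in Control*, Springer, 2005.

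[7] C.-Y. Kao, A. Megretski, and U. Jönsson, "Specialized fast algorithms for IQC feasibility and optimization problems," *Automatica*, 2004.

[8] N. Aliyev, P. Benner, E. Mengi, P. Schwerdtner, and M. Voigt, "Large-scale computation of $\mathcal L_\infty$-norms by a greedy subspace method," *SIAM J. Matrix Anal. Appl.*, 2017.

[9] T. Penzl, "Eigenvalue decay bounds for solutions of Lyapunov equations: The symmetric case," *Syst. Control Lett.*, 2000.

[10] J. Baker, M. Embree, and J. Sabino, "Fast singular value decay for Lyapunov solutions with nonnormal coefficients," *SIAM J. Matrix Anal. Appl.*, 2015.

[11] D. Aldous and L. Shepp, "The least variable phase type distribution is Erlang," *Stochastic Models*, 1987.

[12] R. Peng and D. A. Spielman, "An efficient parallel solver for SDD linear systems," *STOC*, 2014.

[13] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, and A. Vladu, "Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs," *STOC*, 2017.

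[14] A. Ahmadinejad, J. Kelner, J. Murtagh, J. Peebles, A. Sidford, and S. Vadhan, "High-precision estimation of random walks in small space," *FOCS*, 2020.

[15] A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford, and S. Vadhan, "Singular value approximation and sparsifying random walks on directed graphs," *FOCS*, 2023.

[16] A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford, "Perron–Frobenius theory in nearly linear time: Positive eigenvectors, M-matrices, graph kernels, and other applications," *SODA*, 2019.

[17] B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, and N. Wein, "Algorithms and hardness for diameter in dynamic graphs," *ICALP*, 2019.

[18] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, 1993.

[19] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

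[20] K. L. Clarkson and D. P. Woodruff, "Numerical linear algebra in the streaming model," *STOC*, 2009.

[21] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *J. ACM*, 1995.

[22] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[23] T. Saranurak and D. Wang, "Expander decomposition and pruning: Faster, stronger, and simpler," *SODA*, 2019.

## Appendix

### A. Proof of Lemma 3

We have $\mathrm i\omega I+\bar L=(\mathrm i\omega+\ell)(I-zT)$ with $z=\ell/(\mathrm i\omega+\ell)$. It therefore suffices to solve systems in $I-zT$ for $|z|\le1$.

*Step 1: approximation rules.* If $\operatorname{He}K\succ0$, put $\|x\|_K^2=\operatorname{Re}x^*Kx$. For $\eta<1$, write $\tilde K\approx_\eta K$ if

$$|x^*(\tilde K-K)y|\le\eta\|x\|_K\|y\|_K\quad\text{for all }x,y.$$

This relation is preserved under sums, by Cauchy–Schwarz. Successive errors $\eta_1,\eta_2$ compose to $\eta_1+\eta_2+\eta_1\eta_2$.

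For $e'=\tilde K^{-1}(\tilde K-K)e$, we have $(1-\eta)\|e'\|_K^2\le\operatorname{Re}e'^*\tilde Ke'\le\eta\|e'\|_K\|e\|_K$. Thus

$$\|(I-\tilde K^{-1}K)e\|_K\le\frac\eta{1-\eta}\|e\|_K.\tag{7}$$

In particular, $\|\tilde K^{-1}y\|_K\le\|K^{-1}y\|_K/(1-\eta)$. We also have

$$x^*(K^{-1}-\tilde K^{-1})y=(K^{-*}x)^*(\tilde K-K)\tilde K^{-1}y$$

and $\|K^{-1}x\|_K=\|K^{-*}x\|_K=\|x\|_{K^{-1}}$. It follows that $\tilde K^{-1}\approx_{\eta/(1-\eta)}K^{-1}$.

Following [14], write $\tilde T\sim_\eta T$ if $I-z\tilde T\approx_\eta I-zT$ for all $|z|\le1$. Since $2(I-z^2T^2)^{-1}=(I-zT)^{-1}+(I+zT)^{-1}$, two inversions give, for $\eta<\frac13$,

$$\tilde T\sim_\eta T\ \Longrightarrow\ \tilde T^2\sim_{\eta/(1-2\eta)}T^2.\tag{8}$$

*Step 2: sampling, as in [13].* View a nonnegative matrix $H$ as a bipartite graph with $k$ nonisolated vertices, row sums $r_i$, and column sums $c_j$. The *normalization* of a matrix divides its entry $(i,j)$ by $\sqrt{r_ic_j}$. That of $H$ has norm at most one.

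Choose a uniform vertex, and then an incident edge in proportion to its weight. Edge $(i,j)$ has probability $p_{ij}=H_{ij}(1/r_i+1/c_j)/k$. Give it weight $H_{ij}/p_{ij}$.

This is an unbiased estimate of $H$. Its normalization has norm at most $k/2$, and both of its second-moment matrices are at most $kI$. Its relative contribution to any row or column sum is at most $k$. Average $O(k\eta_0^{-2}\log N)$ samples. By the matrix Bernstein and Chernoff inequalities [22], the normalized error and the relative errors of all row and column sums are at most $\eta_0$. The failure probability can be made any inverse power of $N$.

Divide the average by $1+\eta_0$. The row and column deficits are nonnegative, have equal totals, and are at most $2\eta_0r_i$ and $2\eta_0c_j$. Fill them greedily with at most $k$ nonnegative entries. By the Schur test, this patch has normalized norm at most $2\eta_0$. The result $\tilde H$ has the same row and column sums as $H$, and normalized error at most $4\eta_0$.

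*Step 3: sums of expanders, as in [15].* Put $\mathcal D_H(x,x')=\sum H_{ij}|x_i-x'_j|^2$. Suppose that the normalized Laplacian of $H$ has spectral gap at least $\lambda$, that is,

$$\lambda\min_{t\in\mathbb C}\Big(\sum_ir_i|x_i-t|^2+\sum_jc_j|x'_j-t|^2\Big)\le\mathcal D_H(x,x').$$

Subtracting constants from $x$ and from $y$ does not change $x^*(\tilde H-H)y$. Hence, for every $u\in\mathbb C$ with $|u|=1$,

$$|x^*(\tilde H-H)y|\le(4\eta_0/\lambda)\sqrt{\mathcal D_H(x,ux)\,\mathcal D_H(y,uy)}.$$

By Cauchy–Schwarz, this also holds when $H$ is a sum of such graphs and each is sampled separately.

If the row and column sums of $H$ are at most $(1-\sigma)d$, and $z=|z|u$ with $|z|\le1$, then $|z|\,\mathcal D_H(x,ux)\le2\operatorname{Re}x^*(D-zH)x$. Therefore

$$D^{-1/2}\tilde HD^{-1/2}\sim_{8\eta_0/\lambda}D^{-1/2}HD^{-1/2}.\tag{9}$$

*Step 4: a chain of sparse squares.* Let $\Delta=\lceil\sqrt{\log N}\rceil$, let $J=O(\log N)$ be a multiple of $\Delta$ with $2^J\ge1/\sigma$, and put $\eta=(20J)^{-2}$. Start from $T_0=T$.

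Given $T_j$, put $H_j=D^{1/2}T_jD^{1/2}$. Then $T_j^2$ corresponds to

$$H_jD^{-1}H_j=\sum_id_i^{-1}(H_je_i)(e_i^\top H_j).$$

Each nonzero term has rank one, and hence gap at least $1$. Its edges can be sampled without forming it. The total number of vertices in these terms is at most twice the number of nonzero entries of $H_j$. We obtain $T_{j+1}$ by three operations.

1. Sample every rank-one term.
2. Delete the entries below $\eta\sigma d_{\min}/(4N)$.
3. Partition the remaining edges into graphs with gap $1/\operatorname{polylog}N$ and $\tilde O(N)$ vertices in total, and sample each graph.

For the third operation we use expander decomposition [23]. In nearly linear time and with high probability, it partitions an unweighted graph into clusters of conductance $1/\operatorname{polylog}N$ that contain at least half of the edges. Group the weights into $O(\log N)$ dyadic classes, repeat the decomposition on the uncovered edges of each class, and apply Cheeger's inequality.

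By (9), the first and third operations have error at most $\eta/4$ for a suitable $\eta_0=1/\operatorname{polylog}N$. The second changes the scaled matrix by at most $\eta\sigma/4$ in norm, so its error is also at most $\eta/4$. Thus $T_{j+1}\sim_\eta T_j^2$, and $T_{j+1}$ has $\tilde O(N)$ nonzero entries. The whole chain takes time $\tilde O(n_e)$.

No operation increases a row or column sum. By (6) and the Schur test, $\|T_j\|\le(1-\sigma)^{2^j}$. In particular, $\|T_J\|\le1/e$.

By (8), we have $T_{j+t}\sim_{\eta_t}T_j^{2^t}$, where $\eta_1=\eta$ and $\eta_{t+1}=(1+\eta)\eta_t/(1-2\eta_t)+\eta$. Induction gives $\eta_t\le3t\eta\le1/100$ for $t\le J$.

*Step 5: the solver.* Systems in $I-zT_J$ are solved by the Neumann series. For a multiple $j<J$ of $\Delta$, put $B=2^\Delta$. The system $(I-zT_j)x=y$ is equivalent to $Kx=y'$, where

$$K=I-z^BT_j^B,\qquad y'=\sum_{t<B}z^tT_j^ty.$$

Starting from zero, iterate $x\leftarrow x+\tilde K^{-1}(y'-Kx)$, where $\tilde K=I-z^BT_{j+\Delta}\approx_{1/100}K$. Apply $\tilde K^{-1}$ recursively with tolerance $\sqrt\sigma/10$.

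We have $\sigma I\preceq\operatorname{He}K\preceq2I$ and $\|K\|\le2$. By (7), each iteration multiplies the $K$-norm of the error by at most $\frac1{99}+\frac{2\sqrt2}{10}<\frac12$. So $O(\log(N/\xi))$ iterations suffice at the top, and $O(\log N)$ in each recursive call.

The recursion has depth $O(\sqrt{\log N})$. Its total cost is

$$n_e\,2^\Delta(\log N)^{O(\sqrt{\log N})}\log(1/\xi)=n_eN^{o(1)}\log(1/\xi).\qquad∎$$

### B. Proof of Lemma 4

Write $F=\bar L-\frac14I=S+Z$, with $S$ symmetric and $Z$ skew-symmetric. By (6), we have $S\succeq\frac14I$, $\|F\|\le2\ell$, $Fv\ge0$, and $F^\top v\ge0$.

Let $X$ solve $FX+XF^\top=bb^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N\ge0$. Since $\|e^{-tF}\|\le e^{-t/4}$, we have $\lambda_1\le2$. For $r\le N$, let $U$ contain orthonormal eigenvectors for $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. Put $F_r=U^\top FU$, $S_r=U^\top SU$, and $b_r=U^\top b$. We claim that

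$$\lambda_r\le2\exp\Big(1-\frac{r^2}{eN\ln(32\ell)}\Big).\tag{10}$$

To prove this, we may assume $\lambda_r>0$.

*Step 1: positivity.* Consider matrices with nonpositive off-diagonal entries and nonnegative row sums. By the matrix-tree theorem, their determinant is a polynomial with nonnegative coefficients in the negated off-diagonal entries and the row sums. Adding one such matrix to another therefore cannot decrease the determinant.

For $0\le t\le1$, both $S+tZ=\frac{1+t}2F+\frac{1-t}2F^\top$ and $tF^\top$ have this form after multiplication by $\operatorname{diag}(v)$ on both sides. Their sum is $(1+t)S$. If $\varsigma_1\ge\dots\ge\varsigma_N$ are the singular values of $S^{-1/2}ZS^{-1/2}$, then

$$\prod_{j\le N}(1+t^2\varsigma_j^2)^{1/2}=\frac{\det(S+tZ)}{\det S}\le(1+t)^N.$$

The matrix $S_r^{-1/2}U^\top ZUS_r^{-1/2}$ is the compression of $S^{-1/2}ZS^{-1/2}$ by the isometry $S^{1/2}US_r^{-1/2}$. Its singular values are thus at most $\varsigma_1,\dots,\varsigma_r$. Taking $t=r/N$ gives

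$$\frac{\det F_r}{\det S_r}\le\prod_{j\le r}(1+\varsigma_j^2)^{1/2}\le t^{-r}(1+t)^N\le\Big(\frac{eN}r\Big)^r.\tag{11}$$

*Step 2: one input.* For $p>0$, let $C_p=(F_r-pI)(F_r+pI)^{-1}$, with singular values $s_1\ge\dots\ge s_r$. Since $F_r\Lambda+\Lambda F_r^\top=b_rb_r^\top$,

$$\Lambda-C_p\Lambda C_p^\top=2p(F_r+pI)^{-1}b_rb_r^\top(F_r+pI)^{-\top}.$$

The right side has rank at most one. By interlacing, the $j$th eigenvalue of $C_p\Lambda C_p^\top$ is at least $\lambda_{j+1}$ for $j<r$. Horn's product inequality gives $\prod_{j<r}\lambda_{j+1}\le\prod_{j<r}s_j^2\lambda_j$. Using $1-s^2\le-\ln s^2$, we obtain

$$\operatorname{tr}(I-C_p^\top C_p)\le1+\ln(\lambda_1/\lambda_r).\tag{12}$$

*Step 3: averaging.* Put $Y=(F_r^\top F_r)^{1/2}$, whose spectrum lies in $[\frac14,2\ell]$. Since $(F_r+pI)^\top(F_r+pI)\preceq2(Y^2+p^2I)$,

$$\operatorname{tr}(I-C_p^\top C_p)=4p\operatorname{tr}\big(S_r[(F_r+pI)^\top(F_r+pI)]^{-1}\big)\ge2p\operatorname{tr}\big(S_r(Y^2+p^2I)^{-1}\big).$$

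For $y\in[\frac14,2\ell]$,

$$\int_{1/8}^{4\ell}\frac{dp}{y^2+p^2}\ge\frac{\arctan2-\arctan\frac12}y\ge\frac1{2y}.$$

Integrate the trace inequality against $dp/p$. By (12), the arithmetic–geometric mean inequality, and (11),

$$\ln(32\ell)\Big(1+\ln\frac{\lambda_1}{\lambda_r}\Big)\ge\operatorname{tr}(S_rY^{-1})\ge r\Big(\frac{\det S_r}{\det F_r}\Big)^{1/r}\ge\frac{r^2}{eN}.$$

This proves (10).

*Step 4: approximation.* For $\operatorname{Re}s\ge0$, put $\Psi=(sI+F)^{-1}$ and $x=\Psi b$. Then $\|\Psi\|\le4$, and the Lyapunov equation gives

$$xx^*=X\Psi^*+\Psi X-2(\operatorname{Re}s)\Psi X\Psi^*\preceq X\Psi^*+\Psi X.$$

For a unit vector $y$ orthogonal to the range of $U$, it follows that $|y^*x|^2\le8\lambda_r$. Thus $x_\perp=(I-UU^\top)x$ has norm at most $\sqrt{8\lambda_r}$.

Since $(sI+F_r)U^\top x=b_r-U^\top Fx_\perp$, the function $f_0(s)=U(sI+F_r)^{-1}b_r$ satisfies

$$\|f_0\|\le4,\qquad\|x-f_0\|\le(1+8\ell)\sqrt{8\lambda_r}.$$

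By (10), the error is at most $\xi'$ for $r$ of the stated order. If that value exceeds $N$, take $r=N$, for which the error is zero. The function $f(s)=f_0(s+\frac14)$ has all the required properties. ∎
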